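# Efficient instrumental variable estimation of the proportional hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportional hazards model with a discrete endogenous treatment, rank invariance, and right censoring that may depend on the treatment, the covariables and the instrument. Tedesco, Beyhum and Van Keilegom (2025) introduced this model and an asymptotically normal presmoothing estimator. We derive the semiparametric efficiency bound of the model, construct an estimator that attains it, and estimate its covariance matrix consistently. The number of covariables is arbitrary, the instrument may be discrete or continuous, and global identification is deduced from a local rank condition. With $d$ continuous exogenous variables, the Hölder orders of the event and censoring hazards in these variables need only add up to more than $d/2$, and they need not be known. If they add up to less than $d/2$, no estimator is uniformly $\sqrt n$-consistent.

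***Keywords:*** Proportional hazards model, Instrumental variable, Semiparametric efficiency, Right censoring.

## 1 Introduction

In the proportional hazards (PH) model of Cox (1972), the partial likelihood estimator is efficient when the regressors are exogenous. It is in general inconsistent when the treatment is confounded, as happens in randomized experiments with noncompliance. An instrumental variable (IV) can then restore identification.

Tedesco, Beyhum and Van Keilegom (2025), henceforth TBV, combined the PH model with the rank invariance assumption of the IV quantile regression model of Chernozhukov and Hansen (2005). They estimate the structural quantile function nonparametrically, simulate exogenous durations from it, and fit a Cox model to the simulated data. Their main result, Theorem 5.3, states that this estimator is asymptotically normal (we refer throughout to the arXiv version). It assumes one covariable, an instrument with as many values as the treatment, four derivatives of the conditional distribution functions, and a unique, well separated solution of the IV equations. It gives neither the limiting covariance matrix nor an optimality property.

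In this paper we find the smallest asymptotic covariance matrix that a regular estimator can have in this model, for data followed up to a fixed horizon, and we attain it. The result holds for any number of covariables and for general instruments. It requires no global identification assumption, and its smoothness threshold cannot be lowered. The estimator has three steps.

1. Each censored duration is replaced by a pseudo-observation of its survival indicator.
2. A small part of the sample gives a pilot estimator of the coefficients and the baseline hazard.
3. The pilot is corrected by one weighted linear least squares step.

The main difficulty is in Step 3. The baseline hazard enters a continuum of conditional moment restrictions at several arguments, which are rescaled by the unknown hazard ratios. The derivative of these restrictions is therefore not continuous in operator norm. Moreover, their covariance operator has no bounded inverse, and their index set depends on the parameter.

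Several of our tools come from earlier work. The pseudo-observations are the doubly robust transformation of Robins and Rotnitzky (1992) and Rubin and van der Laan (2007). We estimate hazards by local least squares, as in Aalen (1980) and Li and Doss (1995). Undersmoothing two nuisance estimators on separate samples is due to Newey and Robins (2018), and our choice of polynomial degree and window follows McClean et al. (2024). The pilot integrates the moments as in Domínguez and Lobato (2004), and Step 3 uses the regularized weighting of Carrasco and Florens (2000). The minimax lower bound adapts the mixture method of Robins et al. (2009).

Efficiency bounds are known for finitely many conditional moment restrictions with unknown functions (Chamberlain, 1992; Ai and Chen, 2012) and for independence restrictions with a finite-dimensional parameter (Poirier, 2017). These results do not cover the present model. Among other IV methods for durations, Beyhum et al. (2022) treat the nonparametric rank invariant model without covariables, Wang et al. (2023) identify a hazard ratio under a no-interaction assumption, and Crommen et al. (2025) study the hazard ratio of compliers.

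Section 2 sets out the model and Section 3 establishes identification. Section 4 defines the estimator, and Section 5 states its asymptotic properties. The proofs are in the Appendix.

## 2 Model

### 2.1 The duration model

The treatment $Z$ takes values $z_1,\dots,z_L\in\mathbb R^{d_Z}$, which do not lie in an affine hyperplane. Let $X\in\mathbb R^{d_X}$ be the covariables and $W$ the instrument, and put
$$V=(Z,X)\in\mathbb R^{d_V},\qquad R=(X,W),\qquad A=(Z,X,W).$$
The potential duration $T(z,x)$ has hazard $\lambda_0(t)\exp((z,x)^\top\beta_0)$, where $\beta_0=(\beta_{0,z},\beta_{0,x})$, and $T=T(Z,X)$. The cumulative baseline hazard $\Lambda_0$ is an increasing bijection from an interval $[0,\bar t)$, $\bar t\le\infty$, onto $\mathbb R_+$. Let $C$ be the censoring time. The structural assumptions are those of TBV.

**Assumption 1.** (i) $Q=\Lambda_0(T(z,x))\exp((z,x)^\top\beta_0)$ does not depend on $(z,x)$. (ii) $Q$ is independent of $R$. (iii) $T$ and $C$ are independent given $A$.

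Follow-up ends at a fixed time $\tau<\bar t$. We observe $n$ independent copies of $O=(Y,\delta,A)$, where $Y=T\wedge C\wedge\tau$ and $\delta=I(T\le C\wedge\tau)$. Let $\lambda_T(t|a)$ and $\lambda_C(t|a)$ be the hazards of $T$ and $C$ given $A=a$, with integrals $H_T$ and $H_C$. For $t\le\tau$, put
$$S(t|a)=P(T>t|A=a)=e^{-H_T(t|a)},\qquad G(t|a)=P(C\ge t|A=a)=e^{-H_C(t|a)}.$$

The vector $R$ has $d\ge1$ continuous coordinates $R^c\in[0,1]^d$, and its other coordinates take finitely many values. (If there is no continuous coordinate, append an independent uniform variable to $W$.) A *stratum* is a value of the discrete coordinates of $A$ that has positive probability. Let $p_l(r)=P(Z=z_l|R=r)$. The Hölder norm of order $\alpha$ is the maximum of the sup norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and of the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones.

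**Assumption 2.** There are $\tau_+\in(\tau,\bar t)$, $\bar c>1$ and $\alpha_T,\alpha_C,\alpha_p>0$ such that, in each stratum:

(i) the density of $R^c$ lies in $[1/\bar c,\bar c]$ on $[0,1]^d$;

(ii) on $[0,\tau_+]$, the functions $\lambda_0$ and $\lambda_T(\cdot|a)$ are $\bar c$-Lipschitz and take values in $[1/\bar c,\bar c]$;

(iii) for each $t\le\tau$, the functions $\lambda_T(t|\cdot)$, $\lambda_C(t|\cdot)$ and $p_l$ of $r^c$ have Hölder norms at most $\bar c$, of orders $\alpha_T$, $\alpha_C$ and $\alpha_p$ respectively.

Our main result requires $\alpha_T+\alpha_C>d/2$. The smoothness assumed by TBV corresponds to $d=1$ and $\alpha_T=\alpha_C=3$. Assumption 2 also contains some side conditions that they do not list: a rectangular support with a bounded density, Hölder continuity of $p_l$ of some order, and regularity of $\lambda_0$ and $\lambda_T$ slightly beyond the horizon.

### 2.2 Reformulation as conditional moment restrictions

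For $j\in\mathbb N$, let $\Theta_j$ be the set of $\theta=(\beta,\Lambda)$ such that $|\beta|\le j$, $\Lambda(0)=0$, and the difference quotients of $\Lambda:[0,\tau]\to\mathbb R$ lie in $[1/j,j]$. The true value $\theta_0$ belongs to $\Theta_j$ for large $j$. Define
$$\gamma_l^\theta=e^{z_l^\top\beta_z},\quad \varphi_l^\theta(s)=\Lambda^{-1}(s/\gamma_l^\theta),\quad \bar s_\theta(r)=\Lambda(\tau)\min_{l:\,p_l(r)>0}\gamma_l^\theta,\quad s_\theta=\Lambda(\tau)\min_l\gamma_l^\theta .$$
At $\theta_0$ we write $\gamma_l,\varphi_l,\bar s,s_0$. A subscript $Z$ stands for the index $l$ with $Z=z_l$. Let $U=\gamma_Z\Lambda_0(T)=Qe^{-X^\top\beta_{0,x}}$ and
$$\Pi_l(s,r)=P(U>s,Z=z_l|R=r),\qquad \pi_l=-\partial_s\Pi_l .$$
Since $Q$ is unit exponential and independent of $R$,
$$\sum_l\Pi_l(s,r)=\exp(-se^{x^\top\beta_{0,x}}),\qquad s\ge0.\tag{2.1}$$
Hence $m_{\theta_0}=0$, where
$$m_\theta(s,r)=I(s\le\bar s_\theta(r))\big\{P(T>\varphi_Z^\theta(s)|R=r)-\exp(-se^{x^\top\beta_x})\big\}.$$
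The indicator ensures that only durations up to $\tau$ are involved.

To deal with censoring, let $N(t)=I(Y\le t,\delta=1)$, $M(t)=N(t)-\int_0^tI(Y\ge u)\,dH_T(u|A)$, and
$$\xi(t)=S(t|A)\Big\{1-\int_0^t\frac{dM(u)}{S(u|A)G(u|A)}\Big\}.$$
Then $E[\xi(t)|A]=S(t|A)$. It follows that $m_\theta(s,R)=E[\rho_\theta(s)|R]$ for the residual
$$\rho_\theta(s)=I(s\le\bar s_\theta(R))\big\{\xi(\varphi_Z^\theta(s))-\exp(-se^{X^\top\beta_x})\big\}.\tag{2.2}$$

**Notation.** We write $\rho=\rho_{\theta_0}$ and $|\theta-\theta_0|_p=|\beta-\beta_0|+\|\Lambda-\Lambda_0\|_{L_p[0,\tau]}$. The space $\mathbb H=L_2(ds\otimes P_R)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\nu$ be the standard Gaussian law on the Euclidean space containing $R$. With inequalities between vectors taken coordinatewise, put
$$\|f\|_\nu^2=\iint\big(E[f(s,R)I(R\le r)]\big)^2ds\,\nu(dr).$$
This is a norm on $\mathbb H$, because a signed measure is determined by its distribution function. It satisfies $\|f\|_\nu\le\|f\|$.

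## 3 Identification

Let $\pi=(\pi_1,\dots,\pi_L)^\top$.

**Assumption 3.** There is a set $\mathcal X_0$ with $P(X\in\mathcal X_0)>0$ and $\operatorname{Var}(X|X\in\mathcal X_0)$ nonsingular, such that $E[\pi(s,R)\pi(s,R)^\top|X=x]$ is nonsingular for all $x\in\mathcal X_0$ and $s\in[0,s_0]$.

When $W$ has $L$ values, this is the nonsingularity of the Jacobian in Assumption 6 of TBV, at the corresponding quantile levels. We impose it only on a subpopulation. Under one-sided noncompliance the Jacobian is triangular, and it is nonsingular wherever both arms are present and take-up is positive.

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $\theta_0\in\Theta_j$. There is $c_j>0$ such that*
$$\|m_\theta\|_\nu\ge c_j|\theta-\theta_0|_2\qquad\text{for all }\theta\in\Theta_j.$$
*In particular, $\theta_0$ is identified in $\bigcup_j\Theta_j$.*

The IV equations at a given quantile level may have several solutions. The proof shows that only the true one lies on a continuous path of solutions that starts at the origin.

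## 4 Estimation

Put
$$n_0=\lfloor n/\log n\rfloor,\qquad k=e^{\sqrt{\log n}},\qquad h=1/\lceil(n_0/k)^{1/d}\rceil.$$
Thus $k$ grows faster than every power of $\log n$ and more slowly than every power of $n$. Divide $[0,1]^d$ into cubes of side $h$. An *$A$-cell* is a cube within a stratum, and an *$R$-cell* is a cube within a value of the discrete coordinates of $R$.

Split the sample into two parts. Each part has two training blocks of size $n_0$ and an evaluation set. The evaluation sets $\mathcal S_1$ and $\mathcal S_2$ have sizes $n_0$ and $n-5n_0$. We treat the list of strata as known, since it is recovered from $\mathcal S_1$ with probability tending to one. Minimizers are chosen measurably, and a quantity that is undefined is given an arbitrary value.

### 4.1 Step 1: Pseudo-observations

This step is carried out separately in the two parts. Given a training block, a time $t$ and a point $a$, take the individuals of the block who lie in the $A$-cell of $a$ and have $Y_i\ge t$. Define $w_i(t,a)$ so that $\sum_iw_i(t,a)y_i$ is the value at $a$ of the least squares polynomial in $R^c$, of degree $\lfloor d/2\rfloor$, fitted to responses $y_i$ of these individuals. Set all the weights to zero if the fit is not unique, if $\sum_i|w_i|>\log n$, or if $\sum_iw_i^2>k^{-1}\log n$.

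From the first block, compute $\hat H_T(t|a)=\sum_i\int_0^tw_i(u,a)\,dN_i(u)$. From the second block, compute $\hat H_C$ in the same way, with the counting processes $I(Y_i\le t,Y_i<\tau,\delta_i=0)$. Estimate $K=1/G$ by
$$\hat K(t|a)=\prod_{u\le t}\{1+\Delta\hat H_C(u|a)\}.$$
For $i$ in the evaluation set, define $\hat\xi_i$ by the finite recursion $\hat\xi_i(0)=1$ and
$$d\hat\xi_i(t)=-\hat\xi_i(t-)\,d\hat H_T(t|A_i)-\hat K(t|A_i)\big\{dN_i(t)-I(Y_i\ge t)\,d\hat H_T(t|A_i)\big\}.\tag{4.1}$$
The process $\xi_i$ solves the same equation with $H_T$ and $K$. Let $\hat\rho_{\theta,i}$ be (2.2) with $\hat\xi_i$ in place of $\xi_i$.

### 4.2 Step 2: Pilot estimator

Define $\mathcal C_n\ge0$ by
$$\mathcal C_n(\theta)^2=\iint\Big\{\frac1{n_0}\sum_{i\in\mathcal S_1}\hat\rho_{\theta,i}(s)I(R_i\le r)\Big\}^2ds\,\nu(dr).$$
Take the smallest $j$ such that $\min_{\Theta_j}\mathcal C_n\le n_0^{-1/2}\log n$, and let $\tilde\theta=(\tilde\beta,\tilde\Lambda)$ be a minimizer over this $\Theta_j$.

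### 4.3 Step 3: Weighted least squares correction

For $\theta$ near $\theta_0$ and $(b,g)\in\mathbb D_\theta=\mathbb R^{d_V}\times L_2[0,\Lambda(\tau)]$, put
$$\Gamma_\theta(b,g)(s,r)=I(s\le\bar s_\theta(r))\sum_l\pi_l(s,r)\big\{s\,(z_l,x)^\top b+\gamma_l^\theta g(s/\gamma_l^\theta)\big\}.\tag{4.2}$$
The operator $\Gamma=\Gamma_{\theta_0}$ is the derivative of $m_\theta$ in the direction $(b,g\circ\Lambda_0)$.

Let $D(t|a)=\int_0^tdH_T/(SG)$, $S_l(s)=S(\varphi_l(s)|z_l,r)$ and $D_l(s)=D(\varphi_l(s)|z_l,r)$. By the martingale isometry, the covariance of $\rho(s)$ and $\rho(s')$ given $R=r$ is
$$\Omega(s,s',r)=\sum_lp_lS_l(s)S_l(s')\{1+D_l(s\wedge s')\}-\sum_lp_lS_l(s)\sum_lp_lS_l(s')\tag{4.3}$$
for $s,s'\le\bar s(r)$, and zero otherwise. We also write $\Omega$ for the operator $f\mapsto\int\Omega(s,s',r)f(s',r)\,ds'$ on $\mathbb H$.

We estimate both operators from $\mathcal S_1$, as follows.

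- Let $\hat P(B)$ be the frequency of the $R$-cell $B$, and $\check p_l$ the frequency of $Z=z_l$ within $B$.
- In each $A$-cell, let $\bar N(t)$ and $\bar Y(t)$ be the averages of $N_i(t)$ and $I(Y_i\ge t)$. Put $\check S=\exp(-\int d\bar N/\bar Y)$ and $\check D=\int d\bar N/\bar Y^2$.
- Define $\hat\Omega$ by substituting $(\check p,\check S,\check D,\tilde\theta)$ in (4.3). It is a sum of covariance kernels, so it is positive semidefinite. Put $\hat\Omega_n=\hat\Omega+(\log n)^{-1}\mathrm{Id}$.
- Let $\hat\pi_l(s,B)$ be minus the difference quotient of $\check p_l\check S(\varphi_l^{\tilde\theta}(\cdot)|z_l,B)$ over $[s-k^{-1/4},s+k^{-1/4}]\cap[0,\bar s_{\tilde\theta}(B)]$.
- Define $\hat\Gamma$ by (4.2) at $\tilde\theta$, with $\hat\pi_l$ in place of $\pi_l$ and with $x$ taken at the centre of its cell.

For functions $f(s,B)$, put
$$\|f\|_n^2=\sum_B\hat P(B)\int f(s,B)\,(\hat\Omega_n^{-1}f)(s,B)\,ds,\qquad \bar\rho(s,B)=\frac{\sum_{i\in\mathcal S_2}I(R_i\in B)\hat\rho_{\tilde\theta,i}(s)}{|\mathcal S_2|\,\hat P(B)}.$$
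The estimator $\hat\beta$ and the estimated information matrix $\hat{\mathcal I}$ are given by
$$(\hat b,\hat g)=\operatorname*{arg\,min}_{(b,g)\in\mathbb D_{\tilde\theta}}\|\bar\rho-\hat\Gamma(b,g)\|_n^2,\qquad\hat\beta=\tilde\beta-\hat b,\qquad b^\top\hat{\mathcal I}b=\min_g\|\hat\Gamma(b,g)\|_n^2 .$$

### 4.4 Computation

Step 1 is explicit and Step 3 is a linear problem. Step 2 is nonconvex in general. However, Theorem 5.2 below holds for any pilot that is computed from the first part of the sample and satisfies the conclusion of Theorem 5.1.

This gives a simple pilot under one-sided noncompliance, where $Z,W\in\{0,1\}$ and $Z\le W$, if some $j$ with $\theta_0\in\Theta_j$ is known. The arm $W=0$ follows an ordinary Cox model. On $\mathcal S_1$, the partial likelihood and Breslow estimators therefore estimate $(\beta_{0,x},\Lambda_0)$ at the rate $n_0^{-1/2}$ (Andersen and Gill, 1982). Project the Breslow estimator in $L_2$ on the convex set of functions allowed in $\Theta_j$, and then minimize $\mathcal C_n$ over the scalar $\beta_z\in[-j,j]$. By Lemma B.1 and (C.3), the criterion at $\beta_{0,z}$ is $O_p(n_0^{-1/2})$. Theorem 3.1 and (C.3) then give the required rate.

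## 5 Asymptotic theory

### 5.1 Consistency

**Theorem 5.1.** *Let Assumptions 1–3 hold with $\alpha_T+\alpha_C>d/2$, and let $\theta_0\in\Theta_j$. Then $P(\tilde\theta\in\Theta_j)\to1$ and $|\tilde\theta-\theta_0|_2=O_p(n^{-1/2}\log^{3/2}n)$.*

### 5.2 Asymptotic distribution

For $f\in\mathbb H$, let $\|f\|_\Omega^2=\lim_{\varepsilon\downarrow0}\langle f,(\Omega+\varepsilon\,\mathrm{Id})^{-1}f\rangle\in[0,\infty]$. Define
$$b^\top\mathcal Ib=\inf_g\|\Gamma(b,g)\|_\Omega^2,\qquad b\in\mathbb R^{d_V}.\tag{5.1}$$
The next two theorems are our main result.

**Theorem 5.2.** *Let Assumptions 1–3 hold with $\alpha_T+\alpha_C>d/2$. Then (5.1) defines a finite positive definite matrix $\mathcal I$, and*
$$\sqrt n(\hat\beta-\beta_0)=-\frac1{\sqrt n}\sum_{i=1}^n\psi(O_i)+o_p(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}),\qquad\hat{\mathcal I}\to_p\mathcal I,$$
*where $\psi$ is defined in Lemma D.1.*

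Wald confidence regions based on $\hat{\mathcal I}$ are thus asymptotically valid.

The information takes a simple form when censoring occurs only at $\tau$, as in the Illinois experiment analysed by TBV. Given $R$, the process $\rho(s)\exp(se^{X^\top\beta_{0,x}})$ is then a martingale on $[0,\bar s(R)]$ with variance $\exp(se^{X^\top\beta_{0,x}})-1$. The Cameron–Martin norm of a time-changed Brownian motion gives
$$b^\top\mathcal Ib=\inf_gE\big[I(U\le\bar s(R))\{\partial_sF_{b,g}(U,R)\}^2\big],$$
where $F_{b,g}(s,r)=E[sV^\top b+\gamma_Zg(s/\gamma_Z)|U=s,R=r]$ and $g$ is absolutely continuous with $g(0)=0$. Under perfect compliance this is the information of the partial likelihood.

### 5.3 Efficiency

A *regular path* is a family of laws $P_\varepsilon$, with $P_0=P$, that has the following properties. Each $P_\varepsilon$ satisfies Assumption 1, with $\theta_\varepsilon$ in a fixed $\Theta_j$ and with a law of $A$ that is absolutely continuous with respect to $P_A$. The laws of $(T\wedge\tau,A)$ and $(T\wedge\tau,C\wedge\tau,A)$ are differentiable in quadratic mean at $\varepsilon=0$, with scores $\kappa$ and $\kappa+\kappa_C$, where $\kappa_C$ is a function of $(C\wedge\tau,A)$ and $E[\kappa_C|A]=0$. Regularity of estimators refers to these paths.

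The next condition says that no treatment group excludes a range of ranks. It is not needed for Theorem 5.2.

**Assumption 4.** Given $A$, the density of $Q$ is positive almost everywhere on $\mathbb R_+$.

**Theorem 5.3.** *Under Assumptions 1–4, $-\psi$ is the efficient influence function for $\beta_0$. The limit law of any regular estimator is therefore the convolution of $N(0,\mathcal I^{-1})$ with some probability law. If $\alpha_T+\alpha_C>d/2$, then $\hat\beta$ is regular, and hence efficient.*

The proof of Theorem 5.3 of TBV expands the presmoothing estimator into two averages. One depends only on the data. The other is the Cox influence term of the simulated durations, which is centred given the data and has a positive definite covariance matrix $\Sigma_g$. So whenever that estimator is regular and uses follow-up to $\tau$, its asymptotic covariance is at least $\mathcal I^{-1}+\Sigma_g$, and $\hat\beta$ is strictly more precise in every direction.

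### 5.4 Sharpness of the smoothness condition

Let $X$ be uniform on $[0,1]^d$, let $W$ be an independent Bernoulli$(1/2)$ variable, and let $Z$ be binary with $P(Z=1|R)=W/2$. Take $\tau=1$ and $\Lambda_0(t)=t$. Given $\alpha_T$ and $\alpha_C$, let $\mathcal P(\eta)$ be the set of laws with this design that satisfy Assumptions 1–4 with $\tau_+=\bar c=2$, and for which $|\beta_0|\le\eta$ and $|\lambda_T-1|\le\eta$ on $[0,2]$.

**Theorem 5.4.** *Put $\alpha=\alpha_T+\alpha_C$, and let $\eta>0$ be small enough.*

*(i) If $\alpha>d/2$, then $\sqrt n(\hat\beta-\beta_0)=O_p(1)$ uniformly over $\mathcal P(\eta)$.*

*(ii) If $\alpha<d/2$, there is $c'>0$ such that, with the infimum taken over all estimators,*
$$\liminf_n\ \inf_{\check\beta}\ \sup_{P\in\mathcal P(\eta)}P\Big(|\check\beta-\beta_0|\ge c'\,n^{-\frac12+\frac{d-2\alpha}{6(d+2\alpha)}}\Big)\ge\frac14 .$$

Under exogeneity, the partial likelihood needs no smoothness of the censoring law, so the obstruction in (ii) is caused by endogeneity. We do not settle the case $\alpha=d/2$ or the exact rate below it. All our results are asymptotic, and we have not studied the finite sample behaviour of $\hat\beta$.

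# Appendix

Section A collects elementary facts. Sections B to F prove Theorem 3.1 and Theorems 5.1 to 5.4, in that order.

## A Technicalities and notation

Fix $j$ with $\theta_0\in\Theta_j$. The symbol $\lesssim$ hides constants that do not depend on $n$ or on $\theta\in\Theta_j$. For a given $r$, sums over $l$ omit the indices with $p_l(r)=0$. Functions of $s$ or $y$ are extended by zero when needed, and $\|\cdot\|_P$ is the norm of $L_2(P)$.

By Assumption 2, when $p_l(r)>0$ the function $\pi_l(\cdot,r)/p_l(r)$ is Lipschitz and bounded away from zero and infinity on $[0,\gamma_l\Lambda_0(\tau_+)]$, uniformly in $r$. This interval contains $[0,\bar s_\theta(r)]$ for $\theta$ near $\theta_0$. Since $\Lambda-\Lambda_0$ is Lipschitz and vanishes at zero,
$$|\theta-\theta_0|_\infty\lesssim|\theta-\theta_0|_2^{2/3}.\tag{A.1}$$

Put $g_\theta(y)=y-\Lambda_0(\Lambda^{-1}(y))$ on $[0,\Lambda(\tau)]$. Then $g_\theta\circ\Lambda=\Lambda-\Lambda_0$, so $\|g_\theta\|_{L_2}\asymp\|\Lambda-\Lambda_0\|_{L_2}$. With $u_l(s)=\gamma_l\Lambda_0(\varphi_l^\theta(s))$, we have
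$$u_l(s)=\gamma_l\{s/\gamma_l^\theta-g_\theta(s/\gamma_l^\theta)\},\qquad P(T>\varphi_Z^\theta(s)|R=r)=\sum_l\Pi_l(u_l(s),r).\tag{A.2}$$

Let $M^T(t)=I(T\le t)-H_T(t\wedge T|A)$, so that $M(t)=M^T(t\wedge C)$ for $t\le\tau$. Given $(C,A)$, the process $M$ is a martingale. Moreover $E[dM(u)|T,A]=G(u|A)\,dM^T(u)$, and direct integration gives $1-\int_0^tdM^T/S=I(T>t)/S(t|A)$. Therefore
$$E[\xi(t)|T,A]=I(T>t),\qquad E[\xi(t)|C,A]=S(t|A).\tag{A.3}$$

The paths of $\xi$ are uniformly bounded, and uniformly Lipschitz apart from at most one jump. Both $|\varphi_l^\theta-\varphi_l|$ and $|\bar s_\theta-\bar s|$ are $O(|\theta-\theta_0|_\infty)$. Hence, for every observation,
$$\int(\rho_\theta-\rho)^2ds\lesssim|\theta-\theta_0|_\infty.\tag{A.4}$$

## B Proof of Theorem 3.1

### B.1 Lemma

Let $\mathcal G$ be the Sobolev space of functions $g\in H^1(\mathbb R_+)$ with $g(0)=0$. The operator $\Gamma_\theta$ acts on such $g$ by restriction.

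**Lemma B.1.** *The following holds for $\theta\in\Theta_j$ with $|\theta-\theta_0|_\infty$ small enough.*

*(i) $\|m_\theta-\Gamma_\theta(\beta-\beta_0,g_\theta)\|\lesssim|\theta-\theta_0|_\infty|\theta-\theta_0|_2$.*

*(ii) $|b|+\|g\|_{L_2}\lesssim\|\Gamma_\theta(b,g)\|_\nu\le\|\Gamma_\theta(b,g)\|\lesssim|b|+\|g\|_{L_2}$ for $(b,g)\in\mathbb D_\theta$.*

*(iii) As $\theta\to\theta_0$, the adjoints satisfy $\Gamma_\theta^*\mu\to\Gamma^*\mu$ for each $\mu\in\mathbb H$. For fixed $b$ and $g\in\mathcal G$, $\|\Gamma_\theta(b,g)-\Gamma(b,g)\|=O(|\theta-\theta_0|_\infty^{1/2})$.*

*Proof.* (i) Let $b=\beta-\beta_0$. By (2.1) and (A.2), for $s\le\bar s_\theta(r)$,
$$m_\theta(s,r)=\sum_l\{\Pi_l(u_l(s),r)-\Pi_l(s,r)\}-\{\exp(-se^{x^\top\beta_x})-\exp(-se^{x^\top\beta_{0,x}})\}.$$
Put $e(s)=|b|^2+\sum_lg_\theta(s/\gamma_l^\theta)^2$. By (A.2),
$$s-u_l(s)=sz_l^\top b_z+\gamma_l^\theta g_\theta(s/\gamma_l^\theta)+O(e(s)).$$
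By (2.1), the difference of exponentials equals $-sx^\top b_x\sum_l\pi_l(s,r)+O(|b|^2)$. Since $\pi_l$ is Lipschitz, $m_\theta=\Gamma_\theta(b,g_\theta)+O(e(s))$, which gives (i).

(ii) The upper bounds are clear. For $(u_0,u)\in\mathbb R^{d_X}\times\mathbb R^L$, let $f(r)=\sum_l\pi_l(s,r)(u_l+x^\top u_0)$. Suppose that $s\le s_0$ and $f(R)=0$ almost surely. Assumption 3 gives $u_l+X^\top u_0=0$ almost surely on $\{X\in\mathcal X_0\}$, so $u_0=0$ and $u=0$. Hence the quadratic form
$$(u_0,u)\mapsto\int(E[f(R)I(R\le r)])^2\nu(dr)$$
is positive definite. It is continuous in $s$, so it is uniformly positive definite on an interval $[0,s_1]$ with $s_1>s_0$.

Apply this for $s\le s_\theta$, with $u_0=sb_x$ and $u_l=sz_l^\top b_z+\gamma_l^\theta g(s/\gamma_l^\theta)$. After a change of variable,
$$\|\Gamma_\theta(b,g)\|_\nu^2\gtrsim|b_x|^2+\sum_{l=1}^L\int_0^{s_\theta/\gamma_l^\theta}\{yz_l^\top b_z+g(y)\}^2dy.$$
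Taking differences on the common range of integration bounds each $(z_l-z_1)^\top b_z$, and hence $b_z$. For the index that minimizes $\gamma_l^\theta$, the range is all of $[0,\Lambda(\tau)]$. This bounds $g$.

(iii) The first component of $\Gamma_\theta^*\mu$ converges by dominated convergence. The second is $y\mapsto\sum_l(\gamma_l^\theta)^2F_{l,\theta}(\gamma_l^\theta y)$, where $F_{l,\theta}(s)=E[I(s\le\bar s_\theta(R))\pi_l(s,R)\mu(s,R)]$. It converges because $F_{l,\theta}\to F_{l,\theta_0}$ in $L_2$ and dilations are strongly continuous on $L_2$. The last claim holds because $g$ is bounded and $1/2$-Hölder. $\square$

### B.2 Proof of Theorem 3.1

Lemma B.1(i) and (ii) give the inequality near $\theta_0$. The set $\Theta_j$ is compact for $|\cdot|_\infty$, and $\theta\mapsto m_\theta\in\mathbb H$ is continuous. It therefore suffices to show that $m_\theta=0$ implies $\theta=\theta_0$.

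Let $m_\theta=0$ and $b=\beta-\beta_0$. By (2.1), (A.2) and continuity in $s$, for almost every $r$,
$$\sum_l\Pi_l(u_l(s),r)=\sum_l\Pi_l(se^{x^\top b_x},r)\qquad\text{for all }s\le s_\theta.$$
Fix $x\in\mathcal X_0$ outside a null set. The map $u\mapsto\sum_l\Pi_l(u_l,x,\cdot)$ into $L_2(P_{W|X=x})$ is continuously differentiable near each point $(s,\dots,s)$ with $s\le s_0$. Its derivative there is injective by Assumption 3, so the map is injective near these points. It follows that the set of $s\in[0,s_\theta\wedge s_0e^{-x^\top b_x}]$ such that $u_l(s)=se^{x^\top b_x}$ for all $l$ is relatively open. This set is also closed and contains $0$, so it is the whole interval.

Since $u_l$ does not depend on $x$, the variable $X^\top b_x$ is almost surely constant on $\{X\in\mathcal X_0\}$. Hence $b_x=0$. Then $\Lambda_0(\Lambda^{-1}(y))=e^{z_l^\top b_z}y$ for all $l$ and small $y$, which forces $b_z=0$. The index that minimizes $\gamma_l$ now gives $\Lambda^{-1}=\Lambda_0^{-1}$ on $[0,\Lambda(\tau)\wedge\Lambda_0(\tau)]$. At the right endpoint one of the two inverses equals $\tau$, so both do. Thus $\Lambda=\Lambda_0$. $\square$

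## C Proof of Theorem 5.1

### C.1 Lemma

Each cell has probability of order $k/n_0$. Let $\mathcal E_n$ be the event that, in each training block, every $A$-cell contains between one half and twice its expected number of observations. By Chernoff's inequality, $P(\mathcal E_n^c)\lesssim ne^{-ck}\to0$ for some $c>0$. Let $E_*$ denote expectation given the cell memberships of the training observations.

**Lemma C.1.** *Let $\alpha_T+\alpha_C>d/2$ and $\mathcal S\in\{\mathcal S_1,\mathcal S_2\}$. On $\mathcal E_n$, uniformly over nonrandom $f\in L_2(P_A)$ and measurable maps $a\mapsto t(a)\in[0,\tau]$,*
$$E_*\Big[\Big\{\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f(A_i)(\hat\xi_i-\xi_i)(t(A_i))\Big\}^2\Big]\lesssim\frac{\log^3n}{k|\mathcal S|}\,E[f(A)^2].$$

*Proof.* We may cap $\alpha_T$ and $\alpha_C$ at $\lfloor d/2\rfloor+1$, since their sum still exceeds $d/2$. Put
$$\epsilon_n=k^{-1}\log n,\qquad\epsilon_T=h^{\alpha_T}\log n,\qquad\epsilon_C=h^{\alpha_C}\log n.$$
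Then $\epsilon_T^2+\epsilon_C^2\lesssim\epsilon_n$. The bounds below are uniform in $a$ and in time.

*The hazard estimators.* Write the polynomials in coordinates rescaled to the cell. The Gram matrix of the individuals at risk at any $t\le\tau$ dominates the one at $\tau$. By Assumption 2 and Hoeffding's inequality, the smallest eigenvalue of the latter is at least a constant times $k$, except with conditional probability $O(e^{-ck})$. Outside this exceptional event $|w_i|\lesssim1/k$, so for large $n$ the weights are never set to zero.

The weights are predictable. Hence $\hat H_T-H_T=\int\mathsf b\,dt+\mathcal M$, where $\mathcal M=\sum_i\int w_i\,dM_i$ is a martingale and
$$\mathsf b(t)=\sum_iw_i(t,a)\lambda_T(t|A_i)-\lambda_T(t|a).$$
When the weights are not set to zero they reproduce polynomials of degree $\lfloor d/2\rfloor$, and Taylor's formula gives $|\mathsf b|\lesssim\epsilon_T$. Otherwise $|\mathsf b|\le\bar c$. Therefore
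$$|\mathsf b|\lesssim1,\qquad E_*\mathsf b(t)^2\lesssim\epsilon_T^2,\qquad d\langle\mathcal M\rangle\lesssim\epsilon_n\,dt.$$
The same holds for $\hat H_C$, with $\epsilon_C$.

*A linear equation.* For bounded nonrandom $\phi$ and $F$, let $y$ solve
$$y(t)=\phi(t)-\int_0^ty\,dH_T+\int_0^t\{F(u)-y(u-)\}\,d(\hat H_T-H_T)(u).\tag{C.1}$$
For fixed $n$, $y$ is bounded. The martingale isometry and the Cauchy–Schwarz inequality give
$$E_*y(t)^2\lesssim\|\phi\|_\infty^2+\epsilon_n\|F\|_{L_2}^2+\int_0^tE_*y^2 .$$
If $\phi=0$, taking expectations in (C.1) removes the martingale and gives
$$|E_*y(t)|\lesssim\int_0^t|E_*y|+\epsilon_T\int_0^t\{|F|+(E_*y^2)^{1/2}\}.$$
By Gronwall's inequality,
$$E_*y(t)^2\lesssim\|\phi\|_\infty^2+\epsilon_n\|F\|_{L_2}^2,\qquad\text{and}\quad|E_*y(t)|\lesssim\epsilon_T\|F\|_{L_2}\ \text{ if }\phi=0.\tag{C.2}$$
The process $y=\hat KG-1$ solves $y=\int(1+y_-)\,d(\hat H_C-H_C)$. The same argument gives
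$$E_*(\hat KG-1)^2\lesssim\epsilon_n,\qquad|E_*(\hat KG-1)|\lesssim\epsilon_C.$$

*The pseudo-observations.* Fix an evaluation observation and the second training block. By (4.1), $\hat\xi-\xi$ solves (C.1) with $F(u)=\hat K(u)I(Y\ge u)-\xi(u-)$ and $\phi=-\int(\hat K-K)\,dM$. Here $\|\phi\|_\infty\lesssim|\hat K-K|(Y)+\int_0^\tau|\hat K-K|$. Applying (C.2) and averaging over the second block gives $E_*(\hat\xi-\xi)^2(t)\lesssim\epsilon_n$, for every value of the observation.

Next let $e(t,a)$ be the mean of $(\hat\xi-\xi)(t)$ given $A=a$ and both blocks. Take expectations in (4.1), using $E[dN|A]=SG\,dH_T$ and $P(Y\ge t|A)=SG$. This shows that $e$ solves (C.1) with $\phi=0$ and $F=S(\hat KG-1)$. Hence $E_*e^2\lesssim\epsilon_n^2$. The solution is linear in $F$, and $F$ is independent of $\hat H_T$. Averaging over the second block therefore replaces $F$ by $E_*F$, and (C.2) gives $|E_*e|\lesssim\epsilon_T\epsilon_C$.

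*Conclusion.* Given the blocks, the average in the lemma has mean $\int f(a)e(t(a),a)\,dP_A$. Its conditional variance has expectation $O(\epsilon_nE[f^2]/|\mathcal S|)$. Under $E_*$, the contributions of different cells to the mean are independent. By the Cauchy–Schwarz inequality within each cell,
$$E_*\Big(\int fe\,dP_A\Big)^2\lesssim\Big(\epsilon_T^2\epsilon_C^2+\frac k{n_0}\epsilon_n^2\Big)E[f^2].$$
Finally, $k\epsilon_n^2/n_0\lesssim\log^3n/(kn)$ and $\epsilon_T^2\epsilon_C^2=n^{-2(\alpha_T+\alpha_C)/d+o(1)}\lesssim1/(kn)$. $\square$

### C.2 Proof of Theorem 5.1

Fix a stratum, and let $\iota_r(A)$ be the indicator that $A$ lies in it and $R\le r$. By Lemma C.1, the quantity
$$e_1(t,r)=\frac1{n_0}\sum_{i\in\mathcal S_1}\iota_r(A_i)\hat\xi_i(t)-E[\iota_r(A)\xi(t)]$$
satisfies $\iint e_1^2\,dt\,\nu(dr)=O_p(1/n_0)$. Within the stratum, $\varphi_Z^\theta$ and $\bar s_\theta(R)$ do not depend on the observation. The substitution $t=\varphi_l^\theta(s)$ is bi-Lipschitz, uniformly on $\Theta_j$. So $\iint e_1(\varphi_l^\theta(s),r)^2ds\,\nu(dr)=O_p(1/n_0)$ uniformly on $\Theta_j$.

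The functions $\iota_r(A)\exp(-se^{X^\top\beta_x})$, with $(s,\beta_x)$ in a bounded set, form a Donsker class. Indeed, they are products of a VC class of indicators and a bounded Lipschitz parametric class. Summing over the strata, we obtain
$$\sup_{\theta\in\Theta_j}\big|\mathcal C_n(\theta)-\|m_\theta\|_\nu\big|=O_p(n_0^{-1/2}).\tag{C.3}$$
In particular $\mathcal C_n(\theta_0)=O_p(n_0^{-1/2})$. With probability tending to one, the index selected in Step 2 is therefore at most $j$, and $\mathcal C_n(\tilde\theta)\le n_0^{-1/2}\log n$. The rate follows from (C.3) and Theorem 3.1. $\square$

## D Proof of Theorem 5.2

### D.1 Lemmas

Define the bounded operator $J:\mathbb H\to L_2(P)$ by $J\mu=\int\mu(s,R)\rho(s)\,ds$. Its values have mean zero, $J^*\chi(s,r)=E[\chi\rho(s)|R=r]$, and $J^*J=\Omega$. Let
$$\mathbb V=\{E[\kappa|O]:\ \kappa\in L_2(P_{T,A}),\ E[\kappa|R]=0\}.$$
We need three facts about this space.

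First, $\mathbb V$ is closed and contains the range of $J$. Replacing $\kappa$ by $E[\kappa|T\wedge\tau,A]$ does not change $E[\kappa|O]$. After this replacement, $E[\kappa|O]=\kappa$ on $\{C\ge\tau\}$, so $\|E[\kappa|O]\|_P\gtrsim\|\kappa\|_P$, which gives closedness. For bounded $f(t,A)$, the martingale property gives $E[\int_0^\tau f\,dM^T|O]=\int_0^\tau f\,dM$. Replacing $M$ by $M^T$ in $J\mu$ thus yields a $\kappa$ with $E[\kappa|O]=J\mu$ and $E[\kappa|R]=0$.

Second, if $\chi=E[\kappa|O]\in\mathbb V$, then (A.3) gives, for $s\le\bar s(r)$,
$$J^*\chi(s,r)=E[\kappa I(U>s)|R=r]=-\int_0^sE[\kappa|U=u,R=r]\sum_l\pi_l(u,r)\,du.\tag{D.1}$$

Third, for $b\in\mathbb R^{d_V}$ and $g\in\mathcal G$, put $\zeta(s)=sV^\top b+\gamma_Zg(s/\gamma_Z)$ and
$$\kappa_{b,g}=I(T\le\tau)\frac{\partial_s(\pi_Z\zeta)}{\pi_Z}(U,R)-I(T>\tau)\frac{\pi_Z\zeta}{\Pi_Z}(\gamma_Z\Lambda_0(\tau),R),\qquad\sigma_{b,g}=E[\kappa_{b,g}|O].$$
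The map $(b,g)\mapsto\sigma_{b,g}$ is linear and continuous from $\mathbb R^{d_V}\times\mathcal G$ to $L_2(P)$. Integration gives $E[\kappa_{b,g}I(U>s)|A]=-\pi_Z(s,R)\zeta(s)/p_Z(R)$ for $s\le\gamma_Z\Lambda_0(\tau)$, and this vanishes at $s=0$. Hence
$$\sigma_{b,g}\in\mathbb V,\qquad J^*\sigma_{b,g}=-\Gamma(b,g).\tag{D.2}$$

By Lemma B.1(ii), $\Gamma$ has closed range and $\Gamma^*$ maps onto $\mathbb D_{\theta_0}$. So for each $q\in\mathbb R^{d_V}$ the affine space $\mathcal A_q=\{\mu\in\mathbb H:\Gamma^*\mu=(q,0)\}$ is nonempty.

**Lemma D.1.** *Let Assumptions 1–3 hold. The element of smallest norm in the closure of $J\mathcal A_q$ has the form $q^\top\psi$, where $\psi$ has components in $\mathbb V$. The matrix $\Sigma=E[\psi\psi^\top]$ is positive definite, and (5.1) holds with $\mathcal I=\Sigma^{-1}$. For each $q$ there is $g_q\in\mathcal G$ such that*
$$J^*(q^\top\psi)=\Gamma(\Sigma q,g_q).\tag{D.3}$$

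*Proof.* The element of smallest norm is the projection of $J\Gamma(\Gamma^*\Gamma)^{-1}(q,0)$ on $(J\mathcal A_0)^\perp$, so it is linear in $q$. It lies in $\mathbb V$ by the first fact. Since $q^\top\psi\perp J\mathcal A_0$, we have $J^*(q^\top\psi)\in(\ker\Gamma^*)^\perp$. Hence $J^*(q^\top\psi)=\Gamma(b_q,g_q)$ for some $(b_q,g_q)\in\mathbb D_{\theta_0}$. For $\mu\in\mathcal A_{q'}$, this gives $E[q^\top\psi\,J\mu]=q'^\top b_q$. Passing to the closure shows that $b_q=\Sigma q$.

We next show that $g_q$ is regular. Put $f=J^*(q^\top\psi)-\Gamma(b_q,0)$. By (D.1), $f(\cdot,r)$ is absolutely continuous on $[0,s_0]$ and vanishes at zero, and its derivative is square integrable in $(s,r)$. For almost every $s\le s_0$,
$$\big(\gamma_lg_q(s/\gamma_l)\big)_{l=1}^L=E[\pi(s,R)\pi(s,R)^\top]^{-1}E[\pi(s,R)f(s,R)].$$
The inverse exists by Assumption 3 and is Lipschitz in $s$. The right side therefore belongs to $H^1[0,s_0]$ and vanishes at zero. Taking the index that minimizes $\gamma_l$ shows that $g_q\in H^1[0,\Lambda_0(\tau)]$ and $g_q(0)=0$. We extend $g_q$ to an element of $\mathcal G$.

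By (D.2), $E[\sigma_{q,0}J\mu]=-|q|^2$ for all $\mu\in\mathcal A_q$. Thus $q^\top\psi\ne0$ when $q\ne0$, and $\Sigma$ is positive definite.

Finally, $\langle f,(\Omega+\varepsilon\,\mathrm{Id})^{-1}f\rangle=\sup_\mu\{2\langle f,\mu\rangle-\|J\mu\|_P^2-\varepsilon\|\mu\|^2\}$ for any $f\in\mathbb H$, so
$$\|f\|_\Omega^2=\sup_\mu\{2\langle f,\mu\rangle-\|J\mu\|_P^2\}.$$
Let $q=\Sigma^{-1}b$. Restricting $\mu$ to $\mathcal A_q$ gives $\|\Gamma(b,g)\|_\Omega^2\ge2q^\top b-q^\top\Sigma q=b^\top\Sigma^{-1}b$ for every $g$. For $g=g_q$, (D.3) bounds the supremum by $\|q^\top\psi\|_P^2=b^\top\Sigma^{-1}b$. $\square$

Put $\omega(r)=\hat P(B)/P(R\in B)$ for $r\in B$, and $\hat\Gamma_\omega=\omega\hat\Gamma$.

**Lemma D.2.** *Under the conditions of Theorem 5.1,*
$$\|\omega-1\|_\infty+\|\hat\Gamma_\omega-\Gamma_{\tilde\theta}\|_{\rm op}+\|\omega\hat\Omega-\Omega\|_{\rm op}=o_p(k^{-1/5}).$$

*Proof.* Apply the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with a union bound over the $O(n)$ cells. They show that $\omega$, $\check p_l$, $\bar N$ and $\bar Y$ are uniformly within $O_p(\epsilon_n^{1/2})$ of their population values in the cell, where $\epsilon_n=k^{-1}\log n$. By Assumption 2(iii), these values differ from $1$, $p_l$, $\int SG\,dH_T$ and $SG$ at any point of the cell by at most a constant times a positive power of $h$. Since $SG$ is monotone and bounded away from zero, integration by parts gives the rate $O_p(\epsilon_n^{1/2})$ for $\check S$ and $\check D$.

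By Theorem 5.1 and (A.1), $|\tilde\theta-\theta_0|_\infty=O_p(n^{-1/3}\log n)$. Hence $\check p_l\check S(\varphi_l^{\tilde\theta}(s))=\Pi_l(s,r)+O_p(\epsilon_n^{1/2})$ uniformly. As $\pi_l$ is Lipschitz,
$$\sup|\hat\pi_l-\pi_l|=O_p(k^{1/4}\epsilon_n^{1/2}+k^{-1/4})=o_p(k^{-1/5}).$$
The operators $\hat\Gamma$ and $\Gamma_{\tilde\theta}$ use the same dilations and the same range of $s$, so their bound follows. The kernels $\hat\Omega$ and $\Omega$ are bounded with probability tending to one. They differ by $O_p(\epsilon_n^{1/2})$ outside a set of $(s,s')$ of measure $O(|\tilde\theta-\theta_0|_\infty)$. Bounding the Hilbert–Schmidt norm for each $r$ completes the proof. $\square$

### D.2 Proof of Theorem 5.2

Fix $q$. By Lemmas B.1(ii) and D.2, with probability tending to one $\hat\Gamma_\omega$ is bounded below on $\mathbb D_{\tilde\theta}$ by a fixed constant. Put
$$\hat\mu=\hat\Omega_n^{-1}\hat\Gamma\,(\hat\Gamma^*\omega\hat\Omega_n^{-1}\hat\Gamma)^{-1}(q,0).$$
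This function depends only on the first part of the sample. It is constant in $r$ on each $R$-cell and vanishes for $s>\bar s_{\tilde\theta}(r)$. The normal equations give
$$q^\top\hat b=\frac1{|\mathcal S_2|}\sum_{i\in\mathcal S_2}\int\hat\mu(s,R_i)\hat\rho_{\tilde\theta,i}(s)\,ds.\tag{D.4}$$
By the Gauss–Markov argument and the Schur complement formula, $\hat\mu$ attains the minimum in
$$q^\top\hat{\mathcal I}^{-1}q=\min\{\langle\mu,\omega\hat\Omega_n\mu\rangle:\ \mu\in\mathbb H,\ \hat\Gamma_\omega^*\mu=(q,0)\}.\tag{D.5}$$

*(a) Size of the weights.* Let $\mu\in\mathcal A_q$. Lemmas B.1(iii) and D.2 give $\hat\Gamma_\omega^*\mu\to_p(q,0)$. Hence
$$\mu-\hat\Gamma_\omega(\hat\Gamma_\omega^*\hat\Gamma_\omega)^{-1}\{\hat\Gamma_\omega^*\mu-(q,0)\}$$
is feasible in (D.5) and converges to $\mu$ in probability. So $q^\top\hat{\mathcal I}^{-1}q\le\|J\mu\|_P^2+o_p(1)$, for every $\mu\in\mathcal A_q$. Since $\hat\Omega_n\ge(\log n)^{-1}\mathrm{Id}$, this bounds $\|\hat\mu\|$. Together with Lemma D.2, we obtain
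$$\|\hat\mu\|^2=O_p(\log n),\qquad\|J\hat\mu\|_P^2\le q^\top\hat{\mathcal I}^{-1}q+o_p(1)\le q^\top\Sigma q+o_p(1).\tag{D.6}$$

*(b) Convergence of the influence function.* Because $g_q\in\mathcal G$, Lemmas B.1(iii) and D.2 give $\|(\hat\Gamma_\omega-\Gamma)(\Sigma q,g_q)\|=o_p(k^{-1/5})$. By (D.3), (D.6) and the constraint in (D.5),
$$\int q^\top\psi\,J\hat\mu\,dP=\langle\hat\mu,\Gamma(\Sigma q,g_q)\rangle=\langle\hat\mu,\hat\Gamma_\omega(\Sigma q,g_q)\rangle+o_p(1)=q^\top\Sigma q+o_p(1).$$
Expanding the square and using (D.6), we get $\|J\hat\mu-q^\top\psi\|_P\to_p0$. Then (D.6) also gives $q^\top\hat{\mathcal I}^{-1}q\to_pq^\top\Sigma q$. As $q$ is arbitrary, $\hat{\mathcal I}\to_p\mathcal I$.

*(c) Expansion.* Condition on the first part of the sample, and let $\mathbb P_2$ be the empirical measure of $\mathcal S_2$. Apply Lemma C.1 for each $s$, with $f(A)=\hat\mu(s,R)$ and $t(A)=\varphi_Z^{\tilde\theta}(s)$, and integrate over the bounded range of $s$. This shows that replacing $\hat\rho_{\tilde\theta}$ by $\rho_{\tilde\theta}$ in (D.4) causes an error of order
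$$\|\hat\mu\|\{\log^3n/(kn)\}^{1/2}=o_p(n^{-1/2}).$$
By (A.4), the conditional variance of $(\mathbb P_2-P)\int\hat\mu(\rho_{\tilde\theta}-\rho)\,ds$ is at most of order $\|\hat\mu\|^2|\tilde\theta-\theta_0|_\infty/n=o_p(1/n)$. Hence
$$q^\top\hat b=\mathbb P_2J\hat\mu+\langle\hat\mu,m_{\tilde\theta}\rangle+o_p(n^{-1/2}).$$
By Lemma B.1(i), Lemma D.2 and Theorem 5.1,
$$\|m_{\tilde\theta}-\hat\Gamma_\omega(\tilde\beta-\beta_0,g_{\tilde\theta})\|=o_p(k^{-1/5}n^{-1/2}\log^{3/2}n).$$
The constraint in (D.5) and the bound on $\|\hat\mu\|$ give $\langle\hat\mu,m_{\tilde\theta}\rangle=q^\top(\tilde\beta-\beta_0)+o_p(n^{-1/2})$. Therefore
$$q^\top(\hat\beta-\beta_0)=-\mathbb P_2J\hat\mu+o_p(n^{-1/2}).\tag{D.7}$$
By (b) and Chebyshev's inequality, $J\hat\mu$ may be replaced by $q^\top\psi$. Since $|\mathcal S_2|/n\to1$, the average may then be taken over the whole sample. The central limit theorem completes the proof. $\square$

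## E Proof of Theorem 5.3

*The function $-\psi$ is a gradient.* Take a regular path. Its observed score is $\sigma=E[\kappa+\kappa_C|O]$. Let $\rho_\theta^T$ be (2.2) with $I(T>t)$ in place of $\xi(t)$. For almost every $s$, it is a bounded function of $(T\wedge\tau,A)$. The conditional mean of $\rho_{\theta_\varepsilon}^T$ given $R$ is zero under $P_\varepsilon$ and equals $m_{\theta_\varepsilon}$ under $P$.

The two laws of $(T\wedge\tau,A)$ are at total variation distance $O(\varepsilon)$, so $\|m_{\theta_\varepsilon}\|_\nu=O(\varepsilon)$. Theorem 3.1, (A.1) and Lemma B.1 then give $|\theta_\varepsilon-\theta_0|_2=O(\varepsilon)$ and $\|m_{\theta_\varepsilon}\|=O(\varepsilon)$. Differentiability in quadratic mean implies differentiability in $L_1$. Thus, for bounded $\mu\in\mathbb H$,
$$\varepsilon^{-1}\langle\mu,m_{\theta_\varepsilon}\rangle\to-E\Big[\kappa\int\mu\,\rho_{\theta_0}^T\,ds\Big]=-E[\sigma J\mu],$$
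where the equality uses both identities in (A.3). Since $m_{\theta_\varepsilon}/\varepsilon$ is bounded in $\mathbb H$, the limit extends to all $\mu\in\mathbb H$.

For $\mu\in\mathcal A_q$, Lemma B.1(i) and (iii) give $\langle\mu,m_{\theta_\varepsilon}\rangle=q^\top(\beta_\varepsilon-\beta_0)+o(\varepsilon)$. Letting $J\mu$ approach $q^\top\psi$, we obtain
$$\varepsilon^{-1}(\beta_\varepsilon-\beta_0)\to-E[\psi\sigma].$$
With Theorem 5.2 and Le Cam's third lemma, this shows that $\hat\beta$ is regular.

*A family of paths.* Take $b\in\mathbb R^{d_V}$, a smooth compactly supported $g\in\mathcal G$, and a bounded $\kappa(U,A)$ with $E[\kappa|U,R]=0$. Define $P_\varepsilon$ as follows. Draw $(U,A)$ from $(1+\varepsilon\kappa)\,dP$, and draw $C$ independently from its original law given $A$. Then set
$$Q=Ue^{X^\top\beta_{0,x}},\qquad\Lambda_\varepsilon=\Lambda_0+\varepsilon g\circ\Lambda_0,\qquad T=\Lambda_\varepsilon^{-1}\big(Qe^{-V^\top(\beta_0+\varepsilon b)}\big).$$
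The law of $(Q,R)$ is unchanged, so Assumption 1 holds for small $\varepsilon$.

Put $u_\varepsilon(t)=\gamma_Z\Lambda_\varepsilon(t)e^{\varepsilon V^\top b}$. Given $R$, the density of $(T,Z)$ at $t\le\tau$ and its mass beyond $\tau$ are
$$\pi_Z(u_\varepsilon(t),R)\,u_\varepsilon'(t)\{1+\varepsilon\kappa(u_\varepsilon(t),A)\}\qquad\text{and}\qquad\int_{u_\varepsilon(\tau)}^\infty(1+\varepsilon\kappa)\pi_Z\,du .$$
On each stratum, these are bounded away from zero and have bounded difference quotients at $\varepsilon=0$. Moreover $\partial_\varepsilon u_\varepsilon=\zeta(u_0)$ at $\varepsilon=0$, the function $\pi_Z$ is differentiable almost everywhere, and $\kappa(u_\varepsilon(\cdot),A)\to\kappa(u_0(\cdot),A)$ in $L_2$. By dominated convergence the path is regular, with observed score $\sigma_{b,g}+E[\kappa|O]$.

These scores form a linear space. Its closure $\mathbb T$ contains $\sigma_{b,g}$ for all $g\in\mathcal G$. It also contains the closure $\mathbb V_0$ of the set of functions $E[\kappa|O]$ just considered.

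*We have $\mathbb V_0=\mathbb V\cap\ker J^*$.* The inclusion $\subset$ follows from (D.1). For the converse, let $\chi=E[\kappa_0|O]\in\mathbb V\cap\ker J^*$ be orthogonal to $\mathbb V_0$. We must show that $\chi=0$.

Orthogonality to all bounded $\kappa$ with $E[\kappa|U,R]=0$ means that $E[\chi|T,A]=F(U,R)$ for some function $F$. On $\{T>\tau\}$, the left side depends only on $A$. For the treatment $z_l$ that attains the minimum in $\bar s(R)$, the event $T>\tau$ is the event $U>\bar s(R)$. By Assumption 4, it follows that $F(u,R)$ equals a function $F_\infty(R)$ for almost every $u>\bar s(R)$.

On the other hand, (D.1) and $J^*\chi=0$ show that $\bar\kappa_0=E[\kappa_0|U,R]$ vanishes on $\{U\le\bar s(R)\}$. Since $E[\bar\kappa_0|R]=0$,
$$E[\chi^2]=E[\kappa_0\chi]=E[\bar\kappa_0F(U,R)]=E[\bar\kappa_0F_\infty(R)]=0.$$

*Conclusion.* By (D.2) and (D.3), $q^\top\psi+\sigma_{\Sigma q,g_q}\in\mathbb V\cap\ker J^*=\mathbb V_0$. Hence $q^\top\psi\in\mathbb T$ for every $q$. A gradient whose components lie in the closed linear span of the scores is the efficient influence function.

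The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that, for a differentiable parameter and a tangent set that is a convex cone, the limit law of a regular estimator is a convolution with the centred normal law whose covariance is that of the efficient influence function. Applying it to the paths above completes the proof. $\square$

## F Proof of Theorem 5.4

### F.1 Part (i)

Let $P^\circ$ be a law in the class with $\beta_0=0$ and $\lambda_T\equiv1$. For $\eta\le1$, all true values lie in $\Theta_1$. As $\eta\to0$, the parameter $\theta_0$, the functions $\pi_l$ on $[0,3/2]$ and the map $\theta\mapsto m_\theta$ on $\Theta_1$ converge to those of $P^\circ$, uniformly over $\mathcal P(\eta)$.

For small $\eta$, the quadratic form in the proof of Lemma B.1(ii) therefore has a common lower bound. Parts (i) and (ii) of that lemma then hold with a common radius and common constants. Outside this radius, $\|m_\theta\|_\nu$ has a common positive lower bound, by Theorem 3.1 at $P^\circ$. So Theorem 3.1 holds with a common constant.

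The other constants in Lemma C.1, Theorem 5.1 and Lemma D.2 depend only on the design and on Assumption 2, so these results hold uniformly. In (D.5), the feasible point $\hat\Gamma_\omega(\hat\Gamma_\omega^*\hat\Gamma_\omega)^{-1}(q,0)$ has bounded norm. This gives $\|\hat\mu\|^2=O_p(\log n)$ and $\|J\hat\mu\|_P=O_p(1)$, uniformly. The proof of (D.7) uses nothing else, and Chebyshev's inequality proves the claim. $\square$

### F.2 Part (ii)

For a small constant $c>0$, put
$$h_n=n^{-2/(d+2\alpha)},\quad a_T=ch_n^{\alpha_T},\quad a_C=ch_n^{\alpha_C},\quad t_n=(nh_n^{2\alpha})^{-1/3},\quad\Delta=a_Ta_Ct_n .$$
Since $\alpha<d/2$, both $t_n$ and $nh_n^d$ tend to zero polynomially. Also,
$$nt_n\Delta^2=n^2h_n^d(a_Ta_C)^2=c^4,\qquad\Delta=c^2n^{-\frac12+\frac{d-2\alpha}{6(d+2\alpha)}}.\tag{F.1}$$
The constants implied below do not depend on $c$.

*Construction.* Choose a smooth $\phi$ with compact support in $(-1,1)^d$ such that $\sum_{i\in\mathbb Z^d}\phi(x-i)^2=1$. With independent symmetric signs $\varsigma_i$, the field $\Phi(x)=\sum_i\varsigma_i\phi(x/h_n-i)$ is bounded and has mean zero and variance one at every $x$. Let $F$ be a smooth compactly supported function with $F(t)=t$ on $[0,2]$.

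Take two realizations $\Phi_T,\Phi_C$ of the field and $\vartheta\in\{1,1-\Delta\}$. In the arm $W=0$, let $S(t)=e^{-t}$. In the arm $W=1$, let
$$S(t|Z=1,x)=e^{-\vartheta t}\{1+a_T\Phi_T(x)F(t)\},\qquad S(t|Z=0,x)=e^{-t}\{1-a_T\Phi_T(x)F(t/\vartheta)\}.$$
Let $C$ be independent of $T$ given $A$, with
$$G(t|A)=e^{-t}\{1+Za_C\Phi_C(X)(t\wedge t_n)\}.$$
Then $Q=\vartheta^ZT$ is unit exponential given $R$. So Assumption 1 holds with $\beta_{0,z}=\log\vartheta$, $\beta_{0,x}=0$ and $\Lambda_0(t)=t$. The functions $a_T\Phi_T$ and $a_C\Phi_C$ tend to zero uniformly, and their Hölder norms of orders $\alpha_T$ and $\alpha_C$ are $O(c)$. The Jacobian in Assumption 3 is triangular with a positive diagonal. Hence all these laws belong to $\mathcal P(\eta)$ for small $c$ and large $n$.

We compare two priors. Under the first, $\vartheta=1$ and $\Phi_T=\Phi_C$. Under the second, $\vartheta=1-\Delta$ and the two fields are independent. The two values of $\beta_{0,z}$ differ by at least $\Delta$.

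*Reduction to small clusters.* Condition on $A_1,\dots,A_n$, whose law is the same under both priors. Link two observations if $|X_i-X_{i'}|_\infty<2h_n$. Different connected components involve disjoint sets of signs, so both mixture likelihoods factor over the components. Counting trees shows that a component with more than $m$ points exists with probability $O(n(nh_n^d)^m)$. Fix $m$ so large that this tends to zero, and suppose that there is no such component.

We take densities of $(Y,\delta)$ with respect to Lebesgue measure on $[0,1)\times\{0,1\}$ plus a unit mass at $(1,0)$. All these densities are bounded away from zero and infinity.

*Components with one point.* If $Z=0$, the two mixture densities coincide. If $Z=1$, the densities at time $t$, divided by $e^{-2t}$, are as follows.

| | first prior | second prior |
|---|---|---|
| $\delta=1$ | $1+a_Ta_C(t-1)(t\wedge t_n)$ | $1+\Delta(t-1)+O(\Delta^2)$ |
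| $\delta=0$ | $1+a_Ta_C\,t\,\{t\wedge t_n-I(t<t_n)\}$ | $1+\Delta t+O(\Delta^2)$ |

They differ by $O(\Delta)$ for $t<t_n$ and by $O(\Delta^2)$ for $t\ge t_n$. The squared Hellinger distance is therefore $O(t_n\Delta^2+\Delta^4)=O(t_n\Delta^2)$.

*Components with two to $m$ points.* The likelihood is the product of a factor that depends on $(\vartheta,\Phi_T)$ and a factor that depends on $\Phi_C$. As the signs vary, these factors vary by $O(a_T)$ and $O(a_C)$. Their covariance under the first prior is thus $O(a_Ta_C)$. Changing $\vartheta$ changes the first factor by $O(\Delta)$. So the mixture densities differ by $O(a_Ta_C)$, and the squared Hellinger distance is $O(a_T^2a_C^2)$. The expected number of such components is $O(n^2h_n^d)$.

*Conclusion.* The squared Hellinger distance is subadditive over products. By (F.1), the total variation distance between the two mixtures is $O(c^2)+o(1)$. This is at most $1/2$ for small $c$ and large $n$. Any test between the two mixtures then has error probabilities that add up to at least $1/2$. Apply this to the test that selects the value of $\beta_{0,z}$ nearest to $\check\beta_z$. Under one of the priors, and hence under some law in $\mathcal P(\eta)$, we have $|\check\beta-\beta_0|\ge\Delta/2$ with probability at least $1/4$. This proves the claim with $c'=c^2/2$. $\square$
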